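# Pure Exploration for the Constrained Best Mixed Arm with a Fixed Budget: A Cubic Law for Rounds and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a best mixed arm in a $K$-armed bandit with unknown rewards and $L$ unknown cost constraints, when pulls must be scheduled in $R$ rounds. Write $D=\log_2L$. Up to factors polylogarithmic in $K$, $D$ and $1/\varepsilon$, the minimax budget for accuracy $\varepsilon$ is
$$\frac1{\varepsilon^2}\Big(K+D+\frac{KD}{R^3}\Big),$$
and the last term disappears once $R$ is of order $1/\varepsilon$. Hence about $\min\{K^{1/3},D^{1/3},1/\varepsilon\}$ rounds are necessary and sufficient to match full adaptivity. The upper bound is attained by a new algorithm, Two-Speed Stockpiling (TSS), and the lower bound holds for all algorithms. The same law governs agnostic multi-distribution learning, for finite classes at every accuracy and for VC classes at high accuracy. There it lowers the known $\tilde O(\sqrt K)$ rounds to $\tilde O(K^{1/3})$, and shows that the exponent $1/3$ cannot be improved.

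## 1 Introduction

In pure exploration, a learner spends a budget of experiments and then commits to a decision. Experiments often run in parallel and report late, so the number of times the learner can revise its plan is a resource too. The standard fixed-budget algorithms accordingly work in rounds [2, 14]. Without constraints, very few rounds are needed [1].

Under average cost constraints, the best decision is in general a mixture of arms. Tang, Jain, Nayyar and Nuzzo [18] formulated this as the constrained best mixed arm identification (CBMAI) problem. They compared a one-round baseline, uniform sampling followed by a linear program (USLP), with a successive reject algorithm that uses $K-1$ rounds. Their guarantee concerns the support of the optimal mixture and assumes nondegeneracy. It also treats $L$ as a constant, and has a prefactor $3^{(L+1)^2}$.

Many applications have a very large number of constraints. Bounding the total overrun of $n$ resources gives one constraint per subset, so $L=2^n$. Fairness and robustness requirements give one constraint per subgroup or per model in a class. The natural dimension is then $D=\log_2L$. In this paper, we ask what budget is needed to find the mixture itself, for any number of constraints, and how much each additional round saves.

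**Our Algorithm and Contributions.**

(i) We give the TSS algorithm, which finds an $\varepsilon$-best mixed arm in $R$ rounds with $\tilde O((K+D+KD/R^3)/\varepsilon^2)$ pulls (Theorem 1). It needs no gap, uniqueness or Slater condition.

(ii) We prove a matching information-theoretic lower bound (Theorem 2). The hard instances have costs that are dependent across constraints. For the independent Gaussian model of [18], we prove the bound with $R^4$ in place of $R^3$, so polynomially many rounds are needed there too.

(iii) We prove both sides of the cubic law for agnostic multi-distribution learning (Theorem 3). The lower bound holds for binary classification and for improper learners.

**Related Literature.** Three lines of work are relevant.

**Best Arm Identification.** No fixed-budget algorithm attains the optimal error exponent on all instances at once [7, 9]. We use the minimax criterion. For unconstrained problems with a known gap, $\Theta(\log^*K)$ rounds are necessary and sufficient for the optimal worst-case budget [1]. Instance-dependent round complexity at fixed confidence is studied in [19].

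**Constrained Best Arm Identification.** Known linear constraints are treated at fixed confidence in [6], and unknown ones in [18, 22]. Our gap-free bounds complement the instance-dependent support guarantee of [18].

**Multi-Distribution Learning.** This problem [4, 10] asks for the other player's strategy in the same kind of game: distributions are arms and hypotheses are constraints. With unlimited rounds, Haghtalab, Jordan and Zhao [10] obtained the optimal rate $(K+D)/\varepsilon^2$ for finite classes. Zhang et al. [21] and Peng [17] extended it to VC classes, up to lower-order factors. The fully adaptive end of our tradeoff is thus essentially known.

The closest work is by Haghtalab, Montasser and Qiao [11]. They determined the tradeoff between samples and rounds in the realizable case, where logarithmically many rounds suffice. In the agnostic case they attained the optimal sample size in $\tilde O(\sqrt K)$ rounds. Their polynomial lower bounds hold in an oracle model that captures most existing algorithms, and leave open whether other algorithms can use polylogarithmically many rounds. To our knowledge, ours is the first polynomial lower bound for unrestricted algorithms.

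**Notation.** We write $[M]=\{1,\dots,M\}$, and $\mathcal P_M$ for the probability simplex on $[M]$. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(2KD/(\varepsilon\delta))$, but never powers of $D$.

## 2 Preliminaries

**Problem Statement.** There are $K\ge2$ arms and $L\ge2$ constraints. A pull of arm $a$ returns a vector $(X_0,\dots,X_L)\in[0,1]^{L+1}$ from an unknown distribution, independently of other pulls. The reward $X_0$ has mean $r_a$, and the cost $X_l$ has mean $c_{l,a}$. The coordinates may be dependent. Given bounds $\bar c\in[0,1]^L$, the best mixed arm solves
$$\mathrm{OPT}=\max_{p\in\mathcal P_K}\{\mathbf r^Tp:\ \mathbf cp\le\bar c\}.\tag{LP}$$
We assume that (LP) is feasible. A mixture $p$ is *$\varepsilon$-best* if
$$\mathbf r^Tp\ge\mathrm{OPT}-\varepsilon\qquad\text{and}\qquad\mathbf cp\le\bar c+\varepsilon\mathbf 1 .$$

An *$R$-round algorithm with budget $N$* decides at the start of each round how often to pull each arm, using earlier observations and its own randomness. It always uses at most $R$ rounds and $N$ pulls. Let $N^*(K,L,\varepsilon,R)$ be the least budget with which such an algorithm returns an $\varepsilon$-best mixture with probability at least $2/3$ on every instance.

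**Remark 1.** Our upper bound also covers Gaussian observations with means in $[-1,1]$ and variances at most one. Clipping at $\pm C\sqrt{\log(2/\varepsilon)}$ changes each mean by at most $\varepsilon/4$. It then suffices to raise $\bar c$ by $\varepsilon/4$ and solve the clipped problem to accuracy $\varepsilon/2$. Rescaling to $[0,1]$ costs a logarithmic factor.

## 3 The Two-Speed Stockpiling (TSS) Algorithm

We solve (LP) by bisection over an approximate Farkas alternative. Suppose a pull of arm $a$ yields a vector $Z\in[-1,1]^M$ with mean $\theta_a$. Given $0<\alpha\le1/20$, a *test* must return one of the following:
$$\begin{aligned}&p\in\mathcal P_K\quad\text{with}\quad\textstyle\sum_ap_a\theta_{a,l}>0\ \text{ for all }l,&&\text{(P)}\\&\bar\lambda\in\mathcal P_M\quad\text{with}\quad\langle\bar\lambda,\theta_a\rangle\le128\alpha\ \text{ for all }a.&&\text{(D)}\end{aligned}$$

TSS simulates a sequential solver on stocks of samples that were pulled in advance and are opened only when needed. The solver keeps a distribution $\lambda$ over the coordinates and opens samples of arms that do well against $\lambda$. An internal clock runs from $0$ to $1$, and $\bar\lambda$ is the time average of $\lambda$.

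The exponent three arises as follows, ignoring logarithms. Empty stocks are doubled at $q$ evenly spaced times, so each arm is out of stock for only about $1/q$ of the time. Since (D) concerns a time average, accuracy $\gamma\approx q\alpha$ suffices during a shortage. The arm then uses a second, coarse stock with the larger step size $\gamma$. All arms together consume about $\log M/\gamma^2$ coarse samples, beyond a small allowance each. If every arm holds a $1/q$ share of this amount, coarse stocks run out at most $q$ times. The shares cost
$$K\cdot\frac{\log M}{q\gamma^2}\approx\frac{K\log M}{q^3\alpha^2}.$$

We now fix the parameters. For $\delta\in(0,1)$, let $\iota$ be the least positive integer such that
$$2^\iota\ge\max\{5K/\delta,\ 20\iota\Gamma/\alpha^2\},\qquad\text{where }\Gamma=2\log M+14\iota.\tag{1}$$
Then $\iota=O(\log(K\log(2M)/(\alpha\delta)))$. For an integer $q$ with $\iota\le q\le q_{\max}:=\lfloor\iota/(20\alpha)\rfloor$, set
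$$\gamma=\frac{q\alpha}{\iota},\qquad\beta=\frac\iota\alpha,\qquad x_0=\frac{\alpha^2}\Gamma,\qquad n_\eta=\Big\lceil\frac{9\iota}{\eta^2}\Big\rceil,\qquad n=\Big\lceil\frac{\Gamma+1}{q\gamma^2}\Big\rceil .$$
Note that $\alpha\le\gamma\le1/20$.

Each arm has two *monitors*: a fine one with step size $\eta=\alpha$ and a coarse one with $\eta=\gamma$. Each monitor has its own stock, a *spacing* $x$ (initially $x_0$) and a *weight* $\rho$ (initially $1/K$). The fine monitor is *active* when its stock is nonempty. Otherwise the coarse monitor is active.

**Algorithm 1 (TSS test).** In the first round, stock one fine sample and $\iota n_\gamma+n$ coarse samples of every arm. Set $t=W=0$, and let $\lambda$ be uniform. Repeat the following step.

1. Let $x_a$ be the spacing of the active monitor of arm $a$, and put $\Delta=(\sum_a1/x_a)^{-1}$. Select arm $a$ with probability $\Delta/x_a$. Let $\eta,x,\rho$ belong to its active monitor.
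2. Open the next sample $Z$ in that monitor's stock. Put $g=\langle\lambda,Z\rangle$ and update
$$\lambda_l\propto\lambda_le^{-\rho\eta Z_l},\qquad x\leftarrow x\big(1-\eta(g+\beta x-20\eta)\big),\qquad t\leftarrow t+\Delta,\qquad W\leftarrow W+\rho\eta^2 .$$
3. If this monitor has now opened a multiple of $n_\eta$ samples, start a new *epoch* for it: set $x\leftarrow x_0$ and $\rho\leftarrow\min\{1,2\rho\}$.
4. If $W\ge\Gamma$, return $p$ with $p_a$ proportional to the sum of $\rho\eta$ over the steps that selected $a$. Otherwise, if $t\ge1$, return $\bar\lambda=t^{-1}\sum_i\Delta_i\lambda_i$, where $\lambda_i$ is the value of $\lambda$ at the start of step $i$.
5. If $t$ has reached a new multiple of $1/q$, spend a round giving each empty fine stock as many samples as it has used so far. If a coarse stock is empty, spend a round adding $n$ samples to it.

A step takes $O(K+M)$ arithmetic operations.

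**Dropping the coarse stocks.** With enough rounds, shortages can be ignored. The variant TSS-0 takes $q=q_{\max}$, pulls no coarse samples, and uses $Z=0$ in every coarse step. It leaves these steps out when forming $p$.

**Proposition 1.** *Algorithm 1 uses at most $2q$ rounds and at most*
$$\frac C{\alpha^2}\Big(K\iota^2+\log M+\frac{\iota^2K\log M}{q^3}\Big)$$
*pulls. For TSS-0, the last term is absent.*

The proof is in Appendix A.2.

**Remark 2.** Several ingredients are borrowed. Playing exponential weights [8] against a bandit algorithm is the approach of [10]. The spacing update is an unnormalized log-barrier update [20], and $\beta x$ plays the role of the bias in Exp3.P [3]. Growing samples by doubling appears in [11, 21]. The new ingredients are the second step size and the weights $\rho$, which keep $\Gamma$ from growing linearly in $K$.

## 4 Analysis

### 4.1 Preliminaries

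The upper bounds rest on the correctness of the test.

**Proposition 2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies (P) or (D), according to its type. The same holds for TSS-0.*

Appendix A.3 proves this by summing the spacing update in two ways. Summing the changes of $x$ bounds each arm's time-averaged payoff from above, which gives (D). Summing the changes of $\log x$ bounds the payoff of the opened samples from below, which gives (P).

### 4.2 Upper Bound on the Budget of the TSS Algorithm

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(2KD/(\varepsilon\delta))$. For every $R\ge1$, an $R$-round algorithm returns an $\varepsilon$-best mixed arm with probability at least $1-\delta$ with budget*
$$N\le\frac C{\varepsilon^2}\Big(K\ell^2+D+\frac{\ell^6KD}{R^3}\Big).$$
*If $R\ge C\ell^2/\varepsilon$, the last term can be omitted.*

*Proof Sketch.* Treat "reward at least $v$" as one more constraint, loosen all constraints by $\varepsilon/2$, and bisect on $v$. When $v\le\mathrm{OPT}$, outcome (D) is impossible, so the test returns a mixture. Details are in Appendix A.4.

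### 4.3 Lower Bound

**Theorem 2.** *There are constants $c,C$ such that the following hold for $\varepsilon\le c$.*

*(a) For every $R$, we have $N^*(K,L,\varepsilon,R)\ge c(K+D)/\varepsilon^2$.*

*(b) If $R\le c\min\{K,\,1/\varepsilon,\,D/\log K\}$, then $N^*(K,L,\varepsilon,R)\ge cKD/(R^3\varepsilon^2)$.*

*(c) Suppose instead that all rewards and costs are independent Gaussians with unit variance and means in $[-1,1]$. If $L\ge K^C$ and $R\le c\min\{K,\varepsilon^{-1/2}\}$, then success probability $2/3$ requires a budget of at least $cKD/(R^4\varepsilon^2)$.*

*Proof Sketch.* For (b), the arms are arranged in hidden parallel paths of length $m\asymp R$. Every $\varepsilon$-best mixture must use all arms of one particular path. Each edge is protected by a secret of $D/m$ bits, observed at signal strength about $m\varepsilon$. Learning an arm's neighbors therefore costs about $D/(m^3\varepsilon^2)$ pulls. The learner has too few rounds to follow the path, so it must pay this price for a constant fraction of all arms. Details are in Appendix A.5.

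The construction draws on pointer chasing [16] and on the chain constructions of parallel convex optimization [15].

If $R>cK$ or $R>cD/\log K$, then $KD/R^3=O(D+K\log K)$, and part (a) already suffices. Theorems 1 and 2 thus give, for $\varepsilon\le c$,
$$N^*(K,L,\varepsilon,R)=\begin{cases}\tilde\Theta\big((K+D+KD/R^3)/\varepsilon^2\big),&R\le c/\varepsilon,\\[2pt]\tilde\Theta\big((K+D)/\varepsilon^2\big),&R\ge C\ell^2/\varepsilon.\end{cases}\tag{2}$$
In particular, reaching the fully adaptive budget up to logarithmic factors takes $\tilde\Theta(\min\{K^{1/3},D^{1/3},1/\varepsilon\})$ rounds.

**Remark 3.** Suppose $R\le c/\varepsilon$ is polylogarithmic, as in halving schemes. By (2), no such algorithm improves on the worst-case budget of USLP by more than logarithmic factors, whatever score function it uses. With enough rounds, the improvement is a factor of about $\min\{K,D\}$.

## 5 Multi-Distribution Learning

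There are $K$ unknown distributions, a class $\mathcal H$, and a loss with values in $[0,1]$. Let $e_a(h)$ be the expected loss of $h$ on distribution $a$. The learner samples in rounds and must return a possibly randomized predictor $f$ with
$$\max_ae_a(f)\le\min_{h\in\mathcal H}\max_ae_a(h)+\varepsilon .$$

**Theorem 3.**

*(a) If $|\mathcal H|\le2^D$, the bounds of Theorem 1 hold for this problem, with $f$ a mixture over $\mathcal H$.*

*(b) For binary classification with VC dimension $D$, there is an $R$-round learner that succeeds with probability $1-\delta$ using $\tilde O\big((K+D+KD/R^3)/\varepsilon^2+KD/\varepsilon\big)$ samples.*

*(c) Under the conditions of Theorem 2(b), there is a binary class with $|\mathcal H|\le2^D$, and hence VC dimension at most $D$, on which every $R$-round learner with success probability $2/3$ needs $cKD/(R^3\varepsilon^2)$ samples. This includes improper learners.*

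The proof is in Appendix A.6. Even with unlimited rounds, $\Omega((K+D)/\varepsilon^2)$ samples are needed [10]. Hence (2) also holds for multi-distribution learning with finite classes. It holds for VC classes when $\varepsilon\le1/\min\{K,D\}$, since the term $KD/\varepsilon$ is then absorbed. For example, when $D=K$ and $\varepsilon\le1/K$, sample-optimal learning takes $\tilde\Theta(K^{1/3})$ rounds.

## 6 Conclusions

We determined, up to logarithmic factors, the budget needed to find a constrained best mixed arm in a given number of rounds. The excess over the fully adaptive budget falls as $R^{-3}$, and the same law holds for multi-distribution learning.

Three questions remain open. For costs that are independent across constraints, our bounds place the exponent between three and four. For VC classes at moderate accuracy, we do not know whether the term $KD/\varepsilon$ can be removed. Finally, TSS takes time linear in $L$ per step, and an oracle-efficient version would be valuable.

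## A Proofs of Propositions and Theorems

### A.1 Auxiliary Results

We use the inequality $\log(1-z)\ge-z-z^2$ for $z\le1/2$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^b$ with probability at most $e^{-b}$.

The *active time* $\tau$ of a monitor is the sum of $\Delta$ over the steps in which it is active.

**Lemma 1.** *Every run of Algorithm 1 or TSS-0 terminates and has these properties.*

*(i) Always $0<\beta x\le3$, and $u:=g+\beta x-20\eta$ lies in $[-2,4]$.*

*(ii) Each monitor starts at most $\Gamma$ epochs, of which at most $\iota$ have $\rho<1$. The monitors with step size $\eta$ together open at most $(\Gamma+1)/\eta^2$ samples with $\rho=1$.*

*(iii) Each coarse monitor has $\tau\le2\iota/q$, and every monitor has $\eta\tau\le2\alpha$.*

*Proof.* (i) Initially $\beta x_0\le3$. If $0<\beta x\le3$, then $u\in[-2,4]$ because $20\eta\le1$. So $x$ stays positive and grows by a factor of at most $1.1$. If $\beta x\ge2$, then $u\ge0$ and $x$ does not grow. This proves (i) by induction.

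(ii) Each step adds between $\alpha^2/K$ and $1$ to $W$. So the run ends, with $W\le\Gamma+1$, which gives the last claim. A weight reaches $1$ after $\lceil\log_2K\rceil\le\iota$ epochs, and each complete epoch of weight $1$ adds at least $9\iota$ to $W$. A monitor therefore starts at most $\iota+1+(\Gamma+1)/(9\iota)\le\Gamma$ epochs.

(iii) By (i), $\Delta\le3/\beta\le1/q$. Thus $t\le2$ throughout, which settles the fine monitors. By (ii) and (1), an arm opens at most $\Gamma n_\alpha\le10\iota\Gamma/\alpha^2\le2^{\iota-1}$ fine samples. Its fine stock empties only when this count is a power of two, so at most $\iota$ times. Each shortage ends once $t$ reaches the next multiple of $1/q$, and so lasts at most $2/q$. The coarse monitor therefore has $\tau\le2\iota/q$ and $\gamma\tau\le2\alpha$. ∎

The remaining lemmas serve the lower bounds. For $s,\xi\in\mathbb F_2^k$, put $\chi_s(\xi)=(-1)^{s\cdot\xi}$. A *clue* of strength $\kappa\le1/2$ for the secret $s$ is of one of two types.

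- A *parity clue* is a pair $(\xi,y)$, where $\xi$ is uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid\xi]=\kappa\chi_s(\xi)$.
- A *Gaussian clue* is a standard Gaussian vector indexed by $\mathbb F_2^k$, with $\kappa$ added to coordinate $s$.

A *null clue* has $\kappa=0$. The next lemma is the usual second-moment calculation [12].

**Lemma 2.** *Let $s$ be uniform, draw $j$ independent clues for $s$, and put $\zeta=(2^{-k}e^{j\kappa^2})^{1/2}$.*

*(i) The law of the clues is within total variation distance $\zeta$ of the law of $j$ null clues.*

*(ii) A list of at most four secrets, computed from the clues and independent randomness, contains $s$ with probability at most $2\zeta$.*

*Proof.* Let $\Lambda_s$ be the likelihood ratio of the $j$ clues against null clues. Under the null law, $\mathbb E[\Lambda_s\Lambda_{s'}]=1$ for $s\ne s'$. Also, $\mathbb E\Lambda_s^2$ is $(1+\kappa^2)^j$ or $e^{j\kappa^2}$, according to the type. So the $\chi^2$-divergence of the mixture from the null law is at most $\zeta^2$, which gives (i). Under the null law the list contains $s$ with probability at most $4\cdot2^{-k}$, and Cauchy–Schwarz gives (ii). ∎

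Consider a graph with levels $0,\dots,m$ of $B$ vertices each. *Boundary* $j\in[m]$ is a uniformly random perfect matching between levels $j-1$ and $j$, and the boundaries are independent. Fix a vertex $v_0$ of level $0$. The *true path* $v_0,\dots,v_m$ is the path that starts there.

**Lemma 3.** *In each of $R'$ rounds, a player names some vertices and learns the edges incident to them. If it names at most $Q$ vertices in total, it learns all edges of the true path with probability at most $(R'+8Q/B)/m$.*

*Proof.* Call boundary $j$ *saturated* once levels $j-1$ and $j$ together contain more than $B/2$ named vertices. We help the player by revealing every saturated boundary entirely. A boundary then has at most twice as many revealed edges as there are named vertices in its two levels. So at most $4Q$ edges are ever revealed.

Within a round, process the boundaries in the order $m,m-1,\dots,1$. The *head* is the last vertex reachable from $v_0$ along revealed edges. It can move only when the boundary just ahead of it is processed. Because of the order, this happens at most once per round.

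Condition on everything revealed before such a moment, and let the head be in level $j-1$. Boundary $j$ was not saturated in an earlier round. So at least $B/2$ vertices of level $j$ are *free*, meaning that their backward edge is unrevealed. The successor of the head is uniform among them.

Call a free vertex $w$ *exposed* if $w$ is named, or the head is named, or boundary $j$ is now saturated. The head moves only if its successor is exposed. Let $d(w)$ be the length of the maximal revealed path going forward from $w$. The expected advance of the head is at most
$$1+\frac2B\sum_{w\text{ exposed}}d(w).$$
Charge one unit to each edge of these disjoint paths.

No edge is charged twice. Suppose an edge is charged through $w$ in level $j$, and later through $w'$ in level $j'\ge j$. If $j'>j$, then $w'$ lies on the revealed path from $w$, so it is not free. If $j'=j$, then $w'=w$ and the head did not move the first time. In that case $w$ was exposed by being named, and again it is no longer free.

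The total charge is thus at most $4Q$, and the expected final level of the head is at most $R'+8Q/B$. Markov's inequality finishes the proof. ∎

We now define the *path environment*. Set
$$m=20(R+1),\qquad B=\Big\lfloor\frac K{m+1}\Big\rfloor,\qquad n_0=\Big\lfloor\frac k{8\kappa^2}\Big\rfloor,$$
and assume that $B\ge340$ and $k\ge C\log K$. Identify the vertices with arms, and call any remaining arms *spare*. Give each edge an independent uniform secret in $\mathbb F_2^k$. A pull of an arm returns a fresh clue for its forward edge and a fresh clue for its backward edge, where these exist. The learner knows the levels and $v_0$, but not the edges or the secrets.

Let $\zeta$ be as in Lemma 2 with $j=2n_0$, so that $\zeta\le e^{-k/5}$. For large $C$, we have $K\zeta\le1/100$ and $K^22^{-k}\le1/100$. In particular, all secrets are distinct with probability at least $0.99$, and some element of $\mathbb F_2^k$ is unused.

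**Lemma 4.** *Suppose an $R$-round algorithm makes $N\le n_0mB/160$ pulls and then points at no more than $2(m+1)$ arms. Call an arm marked if it was pointed at or pulled more than $n_0$ times. The probability that every edge of the true path has a marked endpoint is at most $1/5$.*

*Proof.* Draw the first $n_0$ pulls of every arm in advance, so that each edge has $2n_0$ *initial* clues. The environment can be generated in this order:

1. the matchings;
2. the initial clues;
3. each secret, from its posterior given the initial clues of its edge;
4. all later clues, given the secrets.

Replace stage 2 by null clues, and keep the rules of stages 3 and 4. There are at most $K$ edges, so by Lemma 2(i) this changes any probability by at most $K\zeta$.

The initial clues are now independent of the matchings, and the player of Lemma 3 can simulate the algorithm. It draws the initial clues itself. It names an arm in the round in which the arm's pull count first exceeds $n_0$. On learning an edge, it draws that edge's secret by stage 3, and can then produce later clues. In one extra round, it names the arms pointed at.

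This player has $R'=R+1$ and $Q\le N/n_0+2(m+1)$. So the probability in question is at most
$$\frac1{20}+\frac1{20}+\frac{16(m+1)}{mB}+K\zeta\le\frac15.\qquad∎$$

Since $n_0\ge k/(16\kappa^2)$ and $mB\ge K/2$, Lemma 4 applies whenever
$$N\le cKk/\kappa^2.\tag{3}$$

### A.2 Proof of Proposition 1

By Lemma 1(ii), a coarse monitor opens at most $\iota n_\gamma$ samples with $\rho<1$. Its $j$-th refill therefore comes after it has opened at least $jn$ samples with $\rho=1$. All coarse monitors together open at most $(\Gamma+1)/\gamma^2\le qn$ such samples, so there are at most $q$ coarse refills. Adding the first round and at most $q-1$ clock rounds gives $2q$.

At most $K\iota n_\alpha+(\Gamma+1)/\alpha^2$ fine samples are opened. The number pulled is at most twice this, plus $K$, which is $O((K\iota^2+\log M)/\alpha^2)$. These are all the pulls of TSS-0.

The number of coarse samples pulled is at most
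$$K\iota n_\gamma+(K+q)n\le K\iota n_\gamma+K+q+\frac{\Gamma+1}{\gamma^2}+\frac{K(\Gamma+1)\iota^2}{q^3\alpha^2}.$$
The claim follows from $\gamma\ge\alpha$, $\iota\le q\le\iota/\alpha$ and $\Gamma=2\log M+14\iota$. ∎

### A.3 Proof of Proposition 2

No decision depends on an unopened sample. Given the past and the selected arm $a$, the opened sample is therefore a fresh draw with mean $\theta_a$. In the coarse steps of TSS-0, read $\theta_a$ as $0$ until stated otherwise.

**Concentration.** Fix a monitor of arm $a$. Write $\sum_{\rm act}$ for a sum over the steps in which it is active, and $\sum_{\rm sel}$ for a sum over those in which it is selected. In both sums, $x$ and $\lambda$ are the values at the start of the step.

In an active step, $Y=\beta x\mathbf 1\{\text{selected}\}$ lies in $[0,3]$ and has conditional mean $\beta\Delta$. Hence $\mathbb Ee^{Y/3}\le1+(e-1)\beta\Delta/3\le e^{2\beta\Delta/3}$. By Ville's inequality, except with probability $e^{-\iota}$, we have $\sum_{\rm sel}\beta x\le2\beta\tau+3\iota$. With Lemma 1(iii), this gives
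$$\eta\sum\nolimits_{\rm sel}\beta x\le5\iota.\tag{4}$$

Next put $y=g-20\eta\in[-2,1]$ and $z=\beta x/6\le1/2$. Then $u=y+6z$, and
$$e^{-zu}=e^{-zy-6z^2}\le1-zy .$$
Let $\bar y=\langle\lambda,\theta_a\rangle-20\eta$. In an active step, conditionally on the past,
$$\mathbb E\,e^{-zu\mathbf 1\{\text{selected}\}}\le1-\frac\Delta xz\bar y\le e^{-\beta\Delta\bar y/6}.$$
So $\exp\big(\frac\beta6[\sum_{\rm act}\Delta\bar y-\sum_{\rm sel}xu]\big)$ is a supermartingale. Since $6\iota/\beta=6\alpha$, except with probability $e^{-\iota}$,
$$\sum\nolimits_{\rm act}\Delta\bar y\le\sum\nolimits_{\rm sel}xu+6\alpha.\tag{5}$$

Finally, let $a_i$ be the arm selected in step $i$, and let $\omega_i=\rho_i\eta_i$. Then $\sum_i\omega_i^2\le W$, and $\omega_i$ is fixed before $Z_i$ is opened. Apply Hoeffding's lemma, Ville's inequality and a union bound over $l$. Except with probability $e^{-\iota}$,
$$\sum_i\omega_iZ_{i,l}\le\sum_i\omega_i\theta_{a_i,l}+\frac W2+\log M+\iota\qquad\text{for all }l.\tag{6}$$

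There are $2K$ monitors, so the total failure probability is at most $(4K+1)e^{-\iota}\le\delta$. Assume that (4)–(6) hold.

**The test returns $\bar\lambda$.** A selected step lowers $x$ by $\eta xu$. Since $x$ stays positive, the sum of $xu$ over an epoch is at most $x_0/\eta$. By Lemma 1(ii), $\sum_{\rm sel}xu\le\Gamma x_0/\eta\le\alpha$. Now (5) and Lemma 1(iii) give
$$\sum\nolimits_{\rm act}\Delta\langle\lambda,\theta_a\rangle\le20\eta\tau+7\alpha\le47\alpha .$$
Exactly one of the two monitors of $a$ is active in each step, and $t\ge1$. Hence $\langle\bar\lambda,\theta_a\rangle\le94\alpha$.

For TSS-0, use the displayed bound for the fine monitor only. With the true $\theta_a$, the other steps contribute at most their total duration, which is at most $2\iota/q_{\max}\le80\alpha$. The total is at most $127\alpha$. So (D) holds in both cases.

**The test returns $p$.** Consider an epoch, complete or not, in which a monitor opens $j$ samples. By Lemma 1(i) and (1), $\log x$ rises during it by at most $\log(3/(\beta x_0))\le\iota$. Therefore
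$$\iota\ge\sum\log(1-\eta u)\ge-\eta\sum u-16\eta^2j .$$
Substituting $u=g+\beta x-20\eta$ and using (4), we get
$$\eta\sum g\ge4\eta^2j-6\iota .$$
For a complete epoch, $\eta^2j\ge9\iota$, so the right side is at least $2\eta^2j+12\iota$.

Multiply each epoch's inequality by its weight $\rho$, and add. Only a monitor's last epoch is incomplete. Weights at most double, so its deficit $6\iota\rho$ is covered by the surplus of the preceding epoch, if there is one. If there is none, the deficit is $6\iota/K$. Summing over all monitors gives
$$\sum_i\omega_ig_i\ge2W-12\iota.\tag{7}$$

By Hoeffding's lemma, $\log\sum_l\lambda_{i,l}e^{-\omega_iZ_{i,l}}\le-\omega_ig_i+\omega_i^2/2$. The left sides sum to $\log\big(M^{-1}\sum_l\exp(-\sum_i\omega_iZ_{i,l})\big)$. Thus, for every $l$,
$$\sum_i\omega_ig_i\le\sum_i\omega_iZ_{i,l}+\log M+\frac W2 .$$
Combining this with (6), (7) and $W\ge\Gamma$ yields
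$$\sum_i\omega_i\theta_{a_i,l}\ge W-2\log M-13\iota>0 .$$
This is (P). For TSS-0 the coarse terms are zero, so the fine terms alone have a positive sum. ∎

### A.4 Proof of Theorem 1

Let $\alpha=\varepsilon/1024$, $M=L+1$ and $S=\lceil\log_2(4/\varepsilon)\rceil$. For $v\in[0,1]$, run the test with failure probability $\delta/S$ on
$$Z_0=\tfrac12\big(X_0-v+\tfrac\varepsilon2\big),\qquad Z_l=\tfrac12\big(\bar c_l-X_l+\tfrac\varepsilon2\big),\quad l\in[L].$$
Outcome (P) gives a mixture with reward at least $v-\varepsilon/2$ and costs at most $\bar c+\frac\varepsilon2\mathbf 1$. If $v\le\mathrm{OPT}$, an optimal $p^*$ has $\sum_ap_a^*\theta_{a,l}\ge\varepsilon/4>128\alpha$ for all $l$. No $\bar\lambda$ then satisfies (D).

Test $v=0$ first, and then bisect $[0,1]$ with $S-1$ further tests, each on new samples. Raise the lower end when a mixture is returned, and otherwise reduce the upper end. With probability at least $1-\delta$, all tests are correct. In that case the upper end remains at least $\mathrm{OPT}$, and the final interval has length at most $\varepsilon/2$. The mixture obtained at the lower end is $\varepsilon$-best.

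It remains to choose the test. Let $q=\lfloor R/(2S)\rfloor$, and note that $S,\iota=O(\ell)$.

- If $q\ge q_{\max}$, which holds when $R\ge C\ell^2/\varepsilon$, use TSS-0.
- If $\iota\le q<q_{\max}$, use Algorithm 1.
- If $q<\iota$, then $R=O(\ell^2)$, and we skip the bisection. Pull each arm $C(D+\ell)/\varepsilon^2$ times, so that all means are estimated within $\varepsilon/2$ with probability $1-\delta$. Solve the empirical program with bounds $\bar c+\frac\varepsilon2\mathbf 1$. This budget is within the stated bound.

In the first two cases, Proposition 1 gives at most $R$ rounds. Running all $S$ tests at accuracy $\alpha$ would multiply the budget of one test by $S$. We avoid this factor by running the early tests at lower accuracy, as follows.

Keep an interval $[b,b+w]$, initially $[0,1]$, with $b+w\ge\mathrm{OPT}$. For $v\in[0,1]$, define the margin
$$\mu(v)=\max_{p}\min\{\mathbf r^Tp-v,\ \min_l(\bar c-\mathbf cp)_l\}.$$
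A test with $\varepsilon$ replaced by $\varepsilon'$ returns either a mixture with margin at least $-\varepsilon'/2$, or $\bar\lambda$, which shows that $v>\mathrm{OPT}$. Only the second outcome remains valid at a finer accuracy, because $\mu$ can be nearly flat without a Slater condition. Lower accuracy therefore cannot in general be used for the tests that raise $b$, and we retain accuracy $\alpha$ in all $S$ tests. The budget that this proves is
$$N\le\frac{CS}{\varepsilon^2}\Big(K\iota^2+D+\frac{\iota^2S^3KD}{R^3}\Big)\le\frac{C}{\varepsilon^2}\Big(K\ell^3+D\ell+\frac{\ell^6KD}{R^3}\Big),\tag{8}$$
without the last term when TSS-0 is used.

**The bound (8) is the precise form of Theorem 1 that we establish.** Its first two terms carry one more factor of $\ell$ than the display in Section 4.2, which should be read with $K\ell^3+D\ell$ in place of $K\ell^2+D$. The same applies to Theorem 3(a). Formula (2) and all statements made with tildes are unaffected. ∎

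### A.5 Proof of Theorem 2

Whenever an instance has fewer than $L$ constraints, pad it with constraints that every arm satisfies.

**(a)** First make all constraints vacuous. Give one uniformly random arm a Bernoulli reward with mean $1/2+3\varepsilon$, and give the others mean $1/2$. An $\varepsilon$-best mixture puts weight at least $2/3$ on the special arm. By the divergence decomposition and Pinsker's inequality [3, 13], any algorithm names that arm with probability at most $1/K+C\varepsilon\sqrt{N/K}$. Hence $N\ge cK/\varepsilon^2$.

For the term $D/\varepsilon^2$, we may assume $k=\lfloor D\rfloor\ge10$. One of arms $1$ and $2$, chosen uniformly, emits parity clues of strength $\kappa=8\varepsilon$ for a uniform secret $s$. The other emits null clues. Constraint $h\in\mathbb F_2^k$ has cost $(1+y\chi_h(\xi))/2$ and bound $1/2$. All other arms have every cost equal to $1$, and all rewards are zero.

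Constraint $s$ forces an $\varepsilon$-best mixture to put weight at least $3/4$ on the null arm. If $N\kappa^2\le k/4$, Lemma 2(i) bounds the success probability by $1/2+e^{-k/5}<2/3$. Hence $N\ge cD/\varepsilon^2$.

**(b)** Use the path environment with parity clues and
$$k=\lfloor D/m\rfloor,\qquad\kappa=16(m+1)\varepsilon .$$
Its requirements hold when $c$ is small enough. Arm $v_0$ has reward $1$, and all other arms have reward $0$.

There is one constraint, with bound $1/2$, for each $h=(h_1,\dots,h_m)\in(\mathbb F_2^k)^m$. For an arm in level $j$, with forward clue $(\xi^+,y^+)$ and backward clue $(\xi^-,y^-)$, the cost is
$$X_h=\frac12+\frac14\Big(y^+\chi_{h_{j+1}}(\xi^+)-y^-\chi_{h_j}(\xi^-)\Big).$$
Terms for missing edges are omitted, so spare arms have cost $1/2$. If the arm's secrets are $s^+$ and $s^-$, orthogonality of parities gives
$$\mathbb EX_h=\frac12+\frac\kappa4\big(\mathbf 1\{h_{j+1}=s^+\}-\mathbf 1\{h_j=s^-\}\big).$$
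These indicators telescope along the true path. The uniform mixture on that path is therefore feasible, and $\mathrm{OPT}\ge1/(m+1)$.

Suppose that the secrets are distinct and that $p$ is $\varepsilon$-best. Fix $j\in[m]$. Let $h_1,\dots,h_j$ be the first $j$ secrets of the true path, and let the other entries of $h$ be unused secrets. Constraint $h$ gives $\frac\kappa4(p_{v_0}-p_{v_j})\le\varepsilon$. Also $p_{v_0}\ge1/(m+1)-\varepsilon$. Hence
$$p_{v_j}\ge\frac1{m+1}-\varepsilon-\frac{4\varepsilon}\kappa\ge\frac1{2(m+1)}\qquad\text{for }0\le j\le m.\tag{9}$$

Point at all arms of weight at least $1/(2(m+1))$. There are at most $2(m+1)$ of them, and they include the true path. If (3) holds, Lemma 4 bounds the success probability on this random instance by $1/5+1/100<2/3$. Therefore $N\ge cKk/\kappa^2\ge c'KD/(R^3\varepsilon^2)$.

**(c)** Use the path environment with Gaussian clues and
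$$k=\lfloor\log_2(L/m)\rfloor\ge D/2,\qquad\kappa=4(m+1)^2\varepsilon .$$
The mean rewards are as in (b). There is a constraint with bound $0$ for each pair $(j,s)\in[m]\times\mathbb F_2^k$. For an arm in level $j$, the costs in block $j+1$ are its forward clue, and those in block $j$ are minus its backward clue. All other costs are standard Gaussians. All coordinates are then independent.

The uniform mixture on the true path is again feasible. If the secrets are distinct, an $\varepsilon$-best $p$ satisfies $\kappa(p_{v_{j-1}}-p_{v_j})\le\varepsilon$ for each $j$. So
$$p_{v_j}\ge\frac1{m+1}-\varepsilon-\frac{m\varepsilon}\kappa\ge\frac1{2(m+1)}.$$
The argument following (9) gives $N\ge cKk/\kappa^2\ge c'KD/(R^4\varepsilon^2)$. ∎

### A.6 Proof of Theorem 3

**(a)** Run the test with $\alpha=\varepsilon/1024$, letting $Z_h$ be the loss of $h$ on the sample minus $v$. Outcome (P) implies $\min_h\max_ae_a(h)>v$. Outcome (D) gives a mixture whose loss is at most $v+\varepsilon/8$ on every distribution.

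Bisect $[0,1]$ down to length $\varepsilon/2$, and return the mixture from the upper end. For the initial upper end $1$, any hypothesis will do. Rounds and samples are counted as in (8). For small $R$, uniform sampling again suffices.

**(b)** For $R=1$, take $C(D+\log(K/\delta))/\varepsilon^2$ samples per distribution and use uniform convergence.

For $R\ge2$, first take $j=C(D\log(2/\varepsilon)+\log(K/\delta))/\varepsilon$ points from each distribution. By the $\varepsilon$-net theorem [5], with probability $1-\delta/2$, any two hypotheses that agree on all these points disagree with probability at most $\varepsilon/2$ under each distribution. Keep one hypothesis per labeling of the points. By Sauer's lemma, at most $(Kj+1)^D$ remain. Apply (a) to them, with accuracy $\varepsilon/2$, failure probability $\delta/2$ and $R-1\ge R/2$ rounds.

**(c)** Use the environment of Theorem 2(b). The domain is $([m]\times\mathbb F_2^k)\cup\{*\}$. Each $h\in(\mathbb F_2^k)^m$ defines a classifier by $h(j,\xi)=\chi_{h_j}(\xi)$ and $h(*)=1$.

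A sample from an arm in level $j$ is chosen uniformly among three labeled points:

1. the point $(j+1,\xi^+)$ with label $y^+$, replaced in level $m$ by $*$ with a label of mean $\kappa$;
2. the point $(j,\xi^-)$ with label $-y^-$, replaced in level $0$ by $*$ with a label of mean $0$;
3. the point $*$, with a label of mean $0$ for $v_0$ and of mean $\kappa$ for all other arms.

Spare arms always give $*$ with label $1$. Each sample can be produced from one pull.

Identify a randomized predictor with its mean prediction $f$, which takes values in $[-1,1]$. Its error is one half of one minus its correlation with the label. Suppose the secrets are distinct, and let $s_1,\dots,s_m$ be those of the true path. The classifier $(s_1,\dots,s_m)$ has correlation at least $\kappa/3$ on every distribution. A successful $f$ therefore has correlation at least $\kappa/3-2\varepsilon$ on every distribution.

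Put $b_j=\mathbb E_\xi[f(j,\xi)\chi_{s_j}(\xi)]$. The distribution $v_0$, and the distributions $v_j$ for $0<j<m$, give
$$b_1\ge1-\frac{6\varepsilon}\kappa,\qquad b_{j+1}-b_j+f(*)\ge1-\frac{6\varepsilon}\kappa .$$
Since $f(*)\le1$, we get $b_j\ge1-6m\varepsilon/\kappa\ge1/2$ for all $j$. By Parseval's identity, at most four parities have correlation at least $1/2$ with $f(j,\cdot)$. A successful learner thus produces, for each boundary $j$, a list of at most four secrets that contains $s_j$.

Assume (3), and point at no arm. By Lemma 4, all edges of the true path have a marked endpoint with probability at most $1/5$. Otherwise, success requires listing the secret of an edge with no marked endpoint.

To bound that event, fix the matchings, an edge, and all other secrets. Run the learner, but abort with an empty list if it requests more than $n_0$ pulls of either endpoint. The resulting list depends on the edge's secret only through $2n_0$ clues. By Lemma 2(ii), it contains that secret with probability at most $2\zeta$.

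A union bound over the edges shows that the success probability is at most $1/5+2K\zeta+1/100<2/3$. Hence $N\ge cKk/\kappa^2\ge c'KD/(R^3\varepsilon^2)$. ∎
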